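# Loss Functions, Reviewer Loads, and Scores That Backfire

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reviewer reads a rebuttal and raises her score. Can the paper end up worse off? We ask this of $L(p,q)$ aggregation, the method of Noothigattu, Shah and Procaccia for learning a community's mapping from criteria scores to recommendations. The answer depends on how many papers a reviewer handles. For finite $p,q$ and at most $k\ge2$ papers per reviewer, a raised score never backfires if and only if
$$(k-1)\,|q/p-1|^p\le q-1 .$$
The same inequality governs stability. When it holds, raising recommendations at one criteria vector by at most $\delta$ moves no aggregate score by more than $\delta$. When it fails, the amplification is unbounded. We also determine the exact region for the setting in which everyone reviews everything; for $p=2$ it is $4-2\sqrt2\le q\le4+2\sqrt2$. Finally, we determine when scores can backfire under infinite hyperparameters.

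## 1 Introduction

Reviewers differ in the weight they give to novelty, rigor and clarity. To correct for this, Noothigattu, Shah and Procaccia (2021), henceforth NSP, fit one monotonic mapping from criteria scores to recommendations to all of a conference's reviews. The fit minimizes the $L(p,q)$ loss, which takes an $L_p$ norm within each reviewer and an $L_q$ norm across reviewers. They show that only $p=q=1$ satisfies consensus, efficiency and strategyproofness. Their most striking counterexample uses the Fermat point of a triangle to rank a better-reviewed paper below a worse-reviewed one.

That example compares two papers. A more basic requirement compares a paper with itself. Suppose that four reviewers give two papers, whose criteria scores are incomparable, the recommendations
$$(1,3),\quad(9,7),\quad(3,1),\quad(7,9).\tag{1}$$
Let $1<p<\infty$ and $q=1$. By the triangle inequality, the aggregate is the point where the segment joining the first two vectors meets the segment joining the last two, namely $(5,5)$. Now the first reviewer raises the first paper from $1$ to $4$. The segments meet at $(4,3)$, so the paper *drops* from $5$ to $4$. This leads to our question:

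> For which $p$ and $q$ can a reviewer be sure that raising a recommendation will not lower the aggregate?

One might expect the answer to be $p=q$, where the loss separates over reviews. In fact there is a two-dimensional region of safe hyperparameters, which shrinks as reviewers take on more papers. For example, $L(2,3)$ is safe with nine papers per reviewer and unsafe with ten. Our main theorem determines this region in the full model of NSP, with arbitrary assignments and subjective criteria scores. A second theorem determines it under the complete assignments for which NSP state their axioms. There $L(2,3)$ is safe for any number of papers.

The closest subsequent work is by Barceló, Duarte, Rojas and Steifer (2022). They prove a strict form of efficiency for $p=q\in(1,\infty)$, show that the axioms of NSP fail with subjective criteria scores, and show that the method is discontinuous in those scores. Kitch and Shah (2026) study the statistical side of the problem. For $p=q$ our question concerns ordinary isotonic regression, whose order-preserving properties are classical (Robertson, Wright and Dykstra, 1988). The geometry behind (1) is classical too. To our knowledge, neither the safe region off the diagonal nor its dependence on the load has been studied.

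## 2 The Framework

Reviewer $i$ reviews a set $P(i)$ of papers. She gives paper $a$ criteria scores $\mathbf x_{ia}\in\mathbb R^d$, where $d\ge2$, and a recommendation $y_{ia}\in\mathbb R$. Her recommendations are a monotonic function of her criteria scores.

The *load* of an instance is $\max_i|P(i)|$. An instance is *complete* if every reviewer reviews every paper and $\mathbf x_{ia}=\mathbf x_a$ does not depend on $i$.

### 2.1 Loss Functions

Let $J$ be the set of reviews, $X$ the set of criteria vectors that occur, and $J_{\mathbf x}$ the set of reviews with criteria vector $\mathbf x$. For $f\in\mathbb R^X$, define $Bf\in\mathbb R^J$ by $(Bf)_{ia}=f(\mathbf x_{ia})$. For $r\in\mathbb R^J$, let $r_i$ be the part belonging to reviewer $i$, and put
$$\Lambda(r)=\sum_i\ell(r_i),\qquad \ell(\cdot)=\|\cdot\|_p^q .$$
For $q=\infty$, put $\Lambda(r)=\max_i\|r_i\|_p$.

*$L(p,q)$ aggregation* returns the monotonic $\hat f$ that minimizes $\Lambda(y-Bf)$. As in NSP, ties are broken by minimizing $\|Bf\|_2$.

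### 2.2 Axiomatic Properties

A *raise of size $\delta$ at $\mathbf x$* increases some recommendations in $J_{\mathbf x}$, each by at most $\delta$, and changes nothing else. The following axioms apply to any two instances related by such a raise.

**Axiom 1 (Responsiveness).** The value $\hat f(\mathbf x)$ does not decrease.

**Axiom 2 ($C$-stability).** No value of $\hat f$ on $X$ changes by more than $C\delta$.

In general, $\hat f(\mathbf x)$ is the recommendation that replaces the raised ones. When reviewers agree on criteria scores, it is the paper's final score. In all our violations of responsiveness, reviewers agree on criteria scores and only one recommendation is raised.

## 3 Main Results

For finite $p\ne q$, define
$$K=\frac{q-1}{|q/p-1|^p}.$$

**Theorem 1.** *Let $p,q\in[1,\infty)$ and $k\ge2$. On instances of load at most $k$, the following are equivalent for $L(p,q)$ aggregation:*

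- *(a) it is responsive;*
- *(b) it is $1$-stable;*
- *(c) it is $C$-stable for some finite $C$;*
- *(d) $(k-1)|q/p-1|^p\le q-1$.*

Thus for $p\neq q$ the largest safe load is $1+\lfloor K\rfloor$. (At load one the loss coincides with the $L(q,q)$ loss.) Complete instances have unbounded load, yet they leave room off the diagonal.

**Theorem 2.** *Let $p,q\in[1,\infty)$. Then $L(p,q)$ aggregation is responsive on complete instances if and only if either $p=q$, or $p\ne q$ and all of the following hold:*

- *(i) $1<p\le2$;*
- *(ii) $K\ge1$;*
- *(iii) $q\beta\le1$ or $\lambda\beta^\beta(1-\beta)^{1-\beta}\le4K^{2/p}$, where $\beta=\frac2p-1$ and $\lambda=\frac{q-p}{p-1}$.*

For $p=2$ we have $\beta=0$, and the condition becomes $q^2-8q+8\le0$. Condition (iii) is not redundant: it alone excludes $(p,q)=(1.5,5.5)$.

**Proposition 3.** *For $p=\infty$ and any $q\in[1,\infty]$, $L(p,q)$ aggregation is responsive and $1$-stable on all instances. For $p<\infty$ and $q=\infty$, it violates responsiveness at load two, and also on complete instances.*

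Theorem 2 and Proposition 3 are proved in Appendices B and C. We turn to Theorem 1, beginning with the positive direction.

### 3.1 Loads up to the Threshold Satisfy Both Axioms

Let $p,q$ be finite. Call a vector *generic* if it has no zero coordinate, and write $A(r)=\nabla^2\ell(r)$ for generic $r$. Scaling $r$ multiplies $A(r)$ by a positive number. For $\|r\|_p=1$,
$$A(r)=q\big[(p-1)\operatorname{diag}(|r_b|^{p-2})+(q-p)gg^\top\big],\qquad g_b=\operatorname{sgn}(r_b)|r_b|^{p-1}.\tag{2}$$
We write $v_{-a}$ for $v$ with coordinate $a$ removed.

**Lemma 4.** *Let $p\ne q$, and let $v$ have at least two coordinates, with $v_a>0$. Then $(A(r)v)_a\ge0$ for every generic $r$ if and only if $\|v_{-a}\|_p\le K^{1/p}v_a$.*

**Proof.** Take $\|r\|_p=1$, and put $t=|r_a|^p$ and $s=\|v_{-a}\|_p$. By (2) and Hölder's inequality,
$$\frac{(A(r)v)_a}{q|r_a|^{p-2}}\ \ge\ \big[(p-1)(1-t)+(q-1)t\big]v_a-|q-p|\,t^{1/p}(1-t)^{1-1/p}s.\tag{3}$$
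Moreover,
$$\inf_{0<t<1}\frac{(p-1)(1-t)+(q-1)t}{t^{1/p}(1-t)^{1-1/p}}=p(q-1)^{1/p}=|q-p|K^{1/p}.\tag{4}$$
The lower bound in (4) is the AM–GM inequality for $1-t$ and $(q-1)t$, with weights $1-1/p$ and $1/p$. It is attained at $t=1/q$ if $q>1$, and approached as $t\to1$ if $q=1$. Together, (3) and (4) prove sufficiency.

If $s>K^{1/p}v_a$, then (4) gives a $t$ for which the right side of (3) is negative. Equality holds in (3) for
$$r_a=t^{1/p},\qquad r_{-a}=-\operatorname{sgn}(q-p)(1-t)^{1/p}v_{-a}/s.$$
This vector vanishes only where $v$ does, so replacing its zeros by small nonzero numbers keeps $(A(r)v)_a$ negative. ∎

The next lemma lets us ignore the points where $\ell$ is not smooth.

**Lemma 5.** *Let $\varphi$ be a smooth, compactly supported probability density. The Hessian of $\ell*\varphi$ at $r$ equals $\int A(r-z)\varphi(z)\,dz$ plus a nonnegative diagonal matrix.*

**Proof.** Consider the locally bounded function $\partial_a\ell=q\|r\|_p^{q-p}\operatorname{sgn}(r_a)|r_a|^{p-1}$.

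On almost every line parallel to $e_b$, with $b\ne a$, it is continuous, and it is monotone and $C^1$ on each side of $r_b=0$. Hence it is locally absolutely continuous on that line. On almost every line parallel to $e_a$, it is nondecreasing and $C^1$ away from $r_a=0$, where it may jump upward.

This monotonicity makes the diagonal entries of $A$ locally integrable. The other entries are then locally integrable because $A\succeq0$. By Fubini's theorem, the distributional Hessian of $\ell$ is $A$ plus a diagonal matrix of nonnegative measures. Convolving with $\varphi$ proves the lemma. ∎

A symmetric matrix $A$ is *diagonally dominant* if $A_{jj}\ge\sum_{j'\ne j}|A_{jj'}|$ for all $j$. Such matrices obey the standard maximum principle:
$$|z_j|=\|z\|_\infty\quad\Longrightarrow\quad z_j(Az)_j\ge0.\tag{5}$$
The inequality is strict if the dominance is strict and $z\ne0$.

Call a function *dominant* if it is a pointwise limit of $C^2$ functions with diagonally dominant Hessians. These functions are convex, so the convergence is locally uniform. Diagonal dominance plays a related role in discrete convex analysis (Tamura and Tsurumi, 2020).

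**Lemma 6.** *Aggregation with any dominant, coercive loss $\Lambda$ is responsive and $1$-stable.*

**Proof.** First replace $\Lambda$ by one of its $C^2$ approximants $\tilde\Lambda$. For $\varepsilon,M>0$, minimize
$$\tilde\Lambda(y-Bf)+\varepsilon\|Bf\|_2^2+M\sum_{\mathbf x'\le\mathbf x''}\big(f(\mathbf x')-f(\mathbf x'')\big)_+^3$$
over all of $\mathbb R^X$. This objective is $C^2$ and strongly convex. Its Hessian is $H=B^\top AB+E$, where $A=\nabla^2\tilde\Lambda$ is diagonally dominant and $E$ is strictly diagonally dominant.

A raise at $\mathbf x$ moves $y$ to $y+\delta\theta$, where $\theta\in[0,1]^J$ is supported on $J_{\mathbf x}$. By the implicit function theorem, the derivative of the minimizer in direction $\theta$ is
$$u=H^{-1}B^\top A\theta.$$
We show that (i) $u_{\mathbf x}\in[0,1]$ and (ii) $\|u\|_\infty\le1$.

For (i), let $v=H^{-1}e_{\mathbf x}$, and let $\mathbf x'$ maximize $|v_{\mathbf x'}|$. By (5),
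$$v_{\mathbf x'}(Hv)_{\mathbf x'}=\sum_{j\in J_{\mathbf x'}}(Bv)_j(ABv)_j+v_{\mathbf x'}(Ev)_{\mathbf x'}>0.$$
Hence $\mathbf x'=\mathbf x$ and $v_{\mathbf x}>0$. By (5) again, the numbers $c_j=(ABv)_j$, for $j\in J_{\mathbf x}$, are nonnegative, and their sum is $1-(Ev)_{\mathbf x}\le1$. Thus $u_{\mathbf x}=\sum_{j\in J_{\mathbf x}}c_j\theta_j\in[0,1]$.

For (ii), suppose that $|u_{\mathbf x'}|=\|u\|_\infty>1$. By (i), $\mathbf x'\ne\mathbf x$, and $z=Bu-\theta$ satisfies $|z_j|\le1$ on $J_{\mathbf x}$. So $z$ attains its largest absolute value at every $j\in J_{\mathbf x'}$. Now (5) gives $u_{\mathbf x'}(B^\top Az+Eu)_{\mathbf x'}>0$. This contradicts $B^\top Az+Eu=0$.

Integrating along the raise proves both axioms for the modified objective. They survive three successive limits:

1. As $\tilde\Lambda\to\Lambda$, the minimizers converge, because the objectives are convex and their limit has a unique minimizer.
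2. As $M\to\infty$, they converge to the monotonic minimizer of $\Lambda(y-Bf)+\varepsilon\|Bf\|_2^2$.
3. As $\varepsilon\to0$, they converge to the monotonic minimizer of $\Lambda(y-Bf)$ with least $\|Bf\|_2$, which is $\hat f$. ∎

Now assume (d). If $p=q$, or if a reviewer has one paper, her matrices $A(r)$ are diagonal and nonnegative. Otherwise, apply Lemma 4 to all sign vectors $v$ with $v_a=1$. These satisfy $\|v_{-a}\|_p^p\le k-1\le K$, so every $A(r)$ is diagonally dominant. By Lemma 5, $\Lambda$ is dominant, and Lemma 6 gives (a), (b) and (c).

### 3.2 Violation of the Axioms Beyond the Threshold

The following lemma completes the proof of Theorem 1.

**Lemma 7.** *If (d) fails, then at load $k$, $L(p,q)$ aggregation violates responsiveness and violates $C$-stability for every $C$.*

Beyond the threshold, a reviewer can act as a lever. If the aggregates of $k-1$ of her papers rise slightly, her preferred value for the remaining paper rises by a larger amount. We chain such levers, giving each far fewer reviewers than the one before so that it barely disturbs its predecessors. A small movement of paper $a$ then causes a much larger movement at the far end.

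Finally, we add a reviewer who handles both $a$ and the papers at the far end. When she raises $a$, she also pulls those papers down, and the chain carries this pull back to $a$ with enough force to outweigh her raise. The proof is in Appendix A.

## 4 Implications for the Choice of Hyperparameters

NSP run their method on IJCAI 2017 data with $p,q\in\{1,2,3\}$. Theorem 1 gives the largest safe load for each choice.

| | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|
| $p=1$ | unlimited | 2 | 2 |
| $p=2$ | 1 | unlimited | 9 |
| $p=3$ | 1 | 28 | unlimited |

The most common number of papers per reviewer in their data is seven, so the threshold falls within the range of real conferences.

**Corollary 8.** *Let $p,q\in[1,\infty]$. Then $L(p,q)$ aggregation is responsive on all instances if and only if $p=q$ or $p=\infty$. On complete instances, it satisfies consensus, responsiveness and strategyproofness if and only if $p=q=1$.*

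**Proof.** The first statement follows from Theorem 1 and Proposition 3. NSP prove that $L(1,1)$ satisfies consensus and strategyproofness, that every $q>1$ violates strategyproofness, and that $L(\infty,1)$ violates consensus. Example (1) excludes the remaining choices. ∎

## 5 Discussion

Our results support the choice of $L(1,1)$ by axioms that hold for every assignment. They also show that complete instances can give a misleading verdict, since every off-diagonal pair in Theorem 2 fails at some finite load.

Theorem 2 has a geometric reading as well. For $1<q<\infty$, let $f$ minimize $\sum_i\|y_i-f\|_2^q$. By rotation invariance, moving one point by $\Delta y_i$ always gives $\langle\Delta f,\Delta y_i\rangle\ge0$, in every dimension, exactly when $|q-4|\le2\sqrt2$. In this Euclidean case, sufficiency can also be derived from Strang's (1962) bound on symmetrized products of positive definite matrices. Gagolewski, Pérez-Fernández and De Baets (2020) study the stronger requirement that *no* coordinate of the aggregate decrease. El-Mhamdi et al. (2023) use the Hessian of the geometric median to quantify its manipulability.

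Our layered counterexamples use real-valued recommendations and many reviewers per paper. We do not know the threshold when the number of reviews per paper is also bounded.

## Appendix A: Proof of Lemma 7

In all counterexamples, each paper has a single criteria vector, and these vectors are pairwise incomparable. The monotonicity constraints are then vacuous, and we index $f$ by papers.

A *block* is a matrix $A(r)$, for a generic $r$ indexed by a set of $k$ papers, padded with zero rows and columns for the other papers.

**Claim 1.** *Let $H=\sum_jw_jA_j$ be a positive definite combination of blocks with positive rational weights, and let $v=H^{-1}e_a$. If some block $A$ has $(Av)_a<0$, then responsiveness fails at load $k$.*

**Proof.** Adding $A$ to $H$ with a small rational weight preserves the strict inequality, so assume $A=A_1$. Let $A_j$ come from the vector $r_j$, and choose $N$ so that every $Nw_j$ is a positive integer. For each $j$, create $Nw_j$ reviewers who report $r_j$ on the corresponding papers, and $Nw_j$ who report $-r_j$.

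Since $\ell$ is even, the total loss has gradient zero and Hessian $2NH$ at $f=0$. By the implicit function theorem and convexity, the minimizer is unique for all nearby recommendations and is a $C^1$ function of them. If one reviewer of type $j$ raises paper $a$ at unit rate, then
$$\dot f=\frac1{2N}H^{-1}A_je_a.\tag{6}$$
For $j=1$, this gives $\dot f_a=(A_1v)_a/(2N)<0$. ∎

Suppose (d) fails, so that $p\ne q$ and $k-1>K$. Lemma 4, applied to the all-ones vector, gives a generic $r\in\mathbb R^k$ such that the first row of $A=A(r)$ has negative sum. Since $A\succeq0$ and this row is nonzero, $A_{11}>0$. After changing signs and permuting the last $k-1$ coordinates of $r$, we may assume
$$\pi_j:=-A_{1j}/A_{11}\ge0\quad(j\ge2),\qquad\pi_2>0,\qquad\gamma:=\sum_{j\ge2}\pi_j>1.$$

*The base.* Start with $k$ papers, one of which is $a$. Let $H_0$ be the sum of $A(r')$ over all signed permutations $r'$ of $r$. By symmetry, $H_0=cI$ with $c>0$, so initially $v=e_a/c$.

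*Attaching a paper.* Given the current positive definite $H$, choose distinct existing papers $b_2,\dots,b_k$ and a new paper $b_1$. Add the block $A$ on $(b_1,\dots,b_k)$ with rational weight $\varepsilon>0$. The resulting matrix $H'$ is positive definite because $A_{11}>0$. Row $b_1$ of $H'v'=e_a$ reads
$$v'_{b_1}=\sum_{j\ge2}\pi_jv'_{b_j}.$$
Eliminating $v'_{b_1}$ leaves a system with matrix $H+O(\varepsilon)$. So the old coordinates of $v$ change arbitrarily little when $\varepsilon$ is small.

*The layers.* Fix $h$. Layer $1$ consists of $k-1$ new papers, each attached to base papers with $b_2=a$. Each of layers $2,\dots,h$ consists of $k-1$ new papers, each attached to the whole preceding layer. By choosing the successive weights small enough, we make $cv_a$ arbitrarily close to $1$, and $cv_b$ arbitrarily close to $\pi_2\gamma^{h-1}$ for every $b$ in layer $h$.

*Stability fails.* Realize the final $H$ as in the proof of Claim 1, and let all the base reviewers raise paper $a$ at unit rate. Summing (6) gives $\dot f=H^{-1}H_0e_a=cv$. For large $h$, its coordinates in layer $h$ exceed any given $C$.

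*Responsiveness fails.* Consider the block $A$ with paper $a$ in the first position and layer $h$ in the others. Then $c(Av)_a$ is arbitrarily close to $A_{11}(1-\pi_2\gamma^h)$, which is negative for large $h$. Claim 1 applies. ∎

## Appendix B: Proof of Theorem 2

Theorem 1 covers $p=q$, so assume $p\neq q$. When $k$ is the total number of papers, the instance in Claim 1 is complete.

### B.1 Three excluded cases

*The case $p>2$.* Take $k>K+1$ and the instance from Appendix A that violates responsiveness. Let each reviewer report $0$ on every paper she was not assigned. Since $p>2$, the function $\ell$ is $C^2$ away from the origin. At a zero-padded vector, its gradient and Hessian are the original ones padded with zeros. So (6) is unchanged, and responsiveness fails on a complete instance.

*The case $p=1<q$.* For $\sigma\in\{\pm1\}^4$, the matrix $A(\sigma)$ is a fixed positive multiple of $\sigma\sigma^\top$. Give weight $1$ to $\sigma=\mathbf 1$, and weight $5$ to each of three mutually orthogonal sign vectors orthogonal to $\mathbf 1$. Up to positive factors, $H=20I-4\cdot\mathbf 1\mathbf 1^\top$ and $H^{-1}e_1=(2,1,1,1)$. For $\sigma=(1,-1,-1,-1)$ we get $(A(\sigma)H^{-1}e_1)_1<0$, so Claim 1 applies.

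*The case $q=1<p$.* Here $K=0$, and example (1) violates responsiveness.

### B.2 The case $1<p\le2$ and $q>1$

Here $\lambda>-1$ and $0\le\beta<1$. For $\rho\in(0,1)$ and $\xi\in[0,1]$, define
$$\Phi(\rho,\xi)=\frac{|\lambda|\,\xi\,\rho^{1/p}(1-\rho)^{1-1/p}}{1+\lambda\xi^2\rho},\qquad S=\sup\Phi.$$
We use two claims, which are proved at the end.

**Claim 2.** *Conditions (ii) and (iii) together are equivalent to $S\le K^{1/p}$.*

**Claim 3.** *If $v_a>0$ and $\|v_{-a}\|_p>Sv_a$, then $\sum_{b\ne a}v_b(A(r)v)_b\ge0$ for every generic $r$.*

*Sufficiency.* Assume $S\le K^{1/p}$. Theorem 1 covers a single paper, so assume there are at least two.

The function $\ell$ is strictly convex, so $\sum_i\ell(y_i-f)$ has a unique minimizer among all vectors $f$ indexed by papers. This minimizer is monotonic. Indeed, if $\mathbf x_a\ge\mathbf x_b$, then $y_{ia}\ge y_{ib}$ for every $i$. If also $f_a<f_b$, then by convexity of $|\cdot|^p$, exchanging $f_a$ and $f_b$ increases no reviewer's loss, contradicting uniqueness. We may therefore drop the constraints.

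Replace the objective by $\sum_i(\ell*\varphi)(y_i-f)+\frac\varepsilon2\|f\|_2^2$. Its Hessian at the minimizer is $H=\sum_iA_i+\varepsilon I$, with each $A_i$ as in Lemma 5. Let $v=H^{-1}e_a$, so that $v_a>0$. If $\|v_{-a}\|_p>Sv_a$, then Claim 3 and Lemma 5 give the contradiction
$$0=\sum_{b\ne a}v_b(Hv)_b\ge\varepsilon\|v_{-a}\|_2^2>0.$$
Hence $\|v_{-a}\|_p\le K^{1/p}v_a$. By Lemmas 4 and 5,
$$\partial f_a/\partial y_{ia}=(A_iv)_a\ge0.$$
Integrate along the raise, then let $\varphi$ concentrate at the origin and let $\varepsilon\to0$. This proves responsiveness.

*Necessity.* Assume $S>K^{1/p}$, and choose $\rho$ and a rational $\xi$ with $\Phi(\rho,\xi)>K^{1/p}$. Choose $m$ so that some $\sigma\in\{\pm1\}^m$ has coordinate sum $\xi m$. Take paper $a$ and $m$ other papers. For every such $\sigma$, let
$$r^\sigma=\big((1-\rho)^{1/p},\,(\rho/m)^{1/p}\sigma\big),$$
and put $H=\sum_\sigma A(r^\sigma)$.

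Each summand is positive definite. This follows from (2), from $\lambda>-1$, and from the Cauchy–Schwarz bound $\langle g,z\rangle^2\le\sum_b|r_b|^{p-2}z_b^2$.

By symmetry, $v=H^{-1}e_a$ has $v_{-a}=\zeta m^{-1/p}\mathbf 1$ for some real $\zeta$. By (2), the equation $\sum_{b\ne a}(Hv)_b=0$ becomes
$$\zeta\rho^{-\beta}+\lambda\xi\rho^{1-1/p}\big(\zeta\xi\rho^{1-1/p}+(1-\rho)^{1-1/p}v_a\big)=0.$$
Hence $\|v_{-a}\|_p=|\zeta|=\Phi(\rho,\xi)v_a>K^{1/p}v_a$. Lemma 4 now supplies the block needed in Claim 1. ∎

**Proof of Claim 2.** By (4), $\sup_\rho\Phi(\rho,1)=K^{-1/p}$. The function $\Phi$ increases in $\xi$ as long as $\lambda\xi^2\rho\le1$. So when $\lambda\rho\le1$, its maximum over $\xi$ is $\Phi(\rho,1)$.

For $\lambda>0$, the AM–GM inequality gives
$$\Phi(\rho,\xi)\le\Psi(\rho):=\tfrac12\sqrt{\lambda\rho^\beta(1-\rho)^{1-\beta}}.$$
Equality holds at $\xi=(\lambda\rho)^{-1/2}$, which is admissible when $\lambda\rho\ge1$. The function $\Psi$ increases up to $\beta$ and decreases afterward. Also, $\lambda\beta>1$ is equivalent to $q\beta>1$.

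If $q\beta>1$, it follows that $S=\Psi(\beta)$. Then $S\le K^{1/p}$ is condition (iii), and it implies (ii) because $S\ge K^{-1/p}$.

If $q\beta\le1$, any $\rho$ with $\lambda\rho>1$ satisfies $\rho>1/\lambda\ge\beta$. For such $\rho$ we have $\Psi(\rho)\le\Psi(1/\lambda)=\Phi(1/\lambda,1)$. Thus $S=K^{-1/p}$, and $S\le K^{1/p}$ is condition (ii). ∎

**Proof of Claim 3.** Take $\|r\|_p=1$, and put
$$\rho=\|r_{-a}\|_p^p,\qquad s=\|v_{-a}\|_p,\qquad Q=\sum_{b\ne a}|r_b|^{p-2}v_b^2,\qquad w=\langle g_{-a},v_{-a}\rangle.$$
Since $p\le2$, Hölder's inequality gives $s^p\le Q^{p/2}\rho^{1-p/2}$, that is, $Q\ge s^2\rho^{-\beta}$. It also gives $|w|=\xi s\rho^{1-1/p}$ for some $\xi\in[0,1]$. Using (2) and $|g_a|=(1-\rho)^{1-1/p}$, we obtain
$$\frac{\sum_{b\ne a}v_b(A(r)v)_b}{q(p-1)}=Q+\lambda w^2+\lambda wg_av_a\ \ge\ s\rho^{-\beta}(1+\lambda\xi^2\rho)\big(s-\Phi(\rho,\xi)v_a\big)\ \ge\ 0.\qquad∎$$

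## Appendix C: Proof of Proposition 3

*The case $p=\infty$.* For $c\ge0$, let
$$\psi_c(r)=(\|r\|_\infty-c)_+=\max_z\big(\langle z,r\rangle-c\|z\|_1\big),$$
where $z$ ranges over $0$ and the vectors $\pm e_b$. This is the limit, as $\eta\to\infty$, of
$$\eta^{-1}\log\sum_z\exp\big(\eta(\langle z,r\rangle-c\|z\|_1)\big).$$
The Hessian of the latter is $\eta$ times the covariance matrix of a random vector $Z$ taking the same values as $z$. With $\mu=\mathbb EZ$, this covariance is $\operatorname{diag}(\mathbb E|Z_b|)-\mu\mu^\top$. It is diagonally dominant because $\mathbb E|Z_b|\ge|\mu_b|\ge|\mu_b|\,\|\mu\|_1$. So $\psi_c$ is dominant.

Dominance is preserved by nonnegative combinations, by adding unused variables, and by pointwise limits. We have $\|\cdot\|_\infty=\psi_0$, and for $1<q<\infty$,
$$\|r\|_\infty^q=q(q-1)\int_0^\infty c^{q-2}\psi_c(r)\,dc.$$
Thus $\Lambda$ is dominant for finite $q$. For $q=\infty$, it is $\psi_0$ on $\mathbb R^J$. Lemma 6 applies in both cases.

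*The case $1<p<\infty$, $q=\infty$.* Take two papers and three reviewers, who report
$$y_1=(s,t),\qquad y_2=(1,0),\qquad y_3=-2^{-1/p}(1,1),$$
where $0<s<t$ and $s^p+t^p=1$. The gradients of $\|\cdot\|_p$ at these points are $g_1=(s^{p-1},t^{p-1})$, $g_2=(1,0)$ and $g_3=-(c,c)$, with $c>0$. The origin lies in the interior of their convex hull.

As $y_1$ varies, the implicit function theorem gives a $C^1$ point $f$ near $0$ that is equidistant from the three reports. The origin stays in the convex hull of the gradients, so $f$ minimizes the largest distance. It is the only minimizer because the norm is strictly convex.

Raise the first coordinate of $y_1$ at unit rate. Then $\langle g_2-g_3,\dot f\rangle=0$ and $\langle g_1-g_2,\dot f\rangle=s^{p-1}$. The first equation gives $\dot f=\tau(-c,1+c)$. The second reads
$$\tau\big[c(1-s^{p-1})+(1+c)t^{p-1}\big]=s^{p-1}.$$
So $\tau>0$, and the first paper's aggregate falls.

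*The case $p=1$, $q=\infty$.* Let $\delta\in[0,1]$, and take three papers $a,b,c$. In both examples below, all papers have equally many reviews, so ties are broken by $\|f\|_2$.

For load two, two reviewers report $(6+\delta,1)$ and $(4,-1)$ on $(a,b)$, a third reports $(-1,0)$ on $(b,c)$, and a fourth reports $3$ on $c$. The first two force a loss of at least $2+\delta/2$. Any $f$ achieving this loss satisfies
$$f_a+f_b=5+\delta/2,\qquad f_c\ge1-\delta/2,\qquad f_b\le\delta.$$
The least-norm solution of these constraints is $(5-\delta/2,\ \delta,\ 1-\delta/2)$. It achieves the loss, so it is $\hat f$.

For a complete instance, take the reports $(6+\delta,1,1)$, $(4,-1,-1)$, $(6,1,-1)$ and $(6,-1,1)$. The first two force a loss of at least $3+\delta/2$. Any $f$ achieving this loss satisfies
$$f_a+f_b+f_c=5+\delta/2,\qquad f_b\le\delta/2,\qquad f_c\le\delta/2.$$
The least-norm solution is $(5-\delta/2,\ \delta/2,\ \delta/2)$. It achieves the loss, so it is $\hat f$.

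In both examples, raising one recommendation of paper $a$ by $\delta$ lowers its aggregate by $\delta/2$. ∎
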